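# How Early Can the Impact of Bots Be Assessed? The Optimal Observation Horizon in Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ravazzi, Malandrino and Dabbene estimate the influence of $k$ bots in a network of $n$ agents from the average opinion on $m$ issues, sampled at rate $\rho$ up to time $T$. Their error bound is small only if $T\gg\tau/\rho$, where $\tau$ is the relaxation time. We determine how far this horizon can be shortened. We consider binary expressed opinions in the range $k\ge2$, $m\ge Ck\log n$, $m\tau\le n^{1-c}$ and $\rho^{-1}\log n\ll T\ll\tau\log n$. If the weights among regular agents are symmetric and $\tau=n^{o(1)}$, the minimax $\ell_1$ error is
$$(1+o(1))\operatorname{sech}\left((2+o(1))\sqrt{\frac{T\log(nm/k^2)}{\pi\tau}}\right).$$
In the whole range, and also for reversible weights with bounded degree ratio, the critical horizon has order $\tau/\log n$. The impact of bots can therefore be estimated within a vanishing fraction of the relaxation time, but the gain over $\tau$ is only logarithmic. For general directed networks, no horizon depending only on $\tau$ and $\rho$ suffices.

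**Index Terms**—Opinion dynamics, stubborn agents, minimax lower bounds, extrapolation.

## I. INTRODUCTION

A moderator who learns that a few automated accounts control a discussion can use this knowledge only while the discussion is still open. The time needed to assess the bots thus matters as much as the accuracy of the assessment.

Ravazzi, Malandrino and Dabbene [1] proposed a method for fringe platforms, where the social graph is unavailable. It records the initial opinions on several issues, averages the population's mean opinion over time, and solves a sparse recovery problem. Its Euclidean error is bounded by $\chi/\sqrt{\rho T(1-\lambda)}$, where $\lambda$ is the spectral radius of the weights among regular agents [1, Th. 2]. This guarantee requires many relaxation times $\tau=1/(1-\lambda)$, by which point the bots have had their effect. We ask how much of this wait is unavoidable.

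### A. Assessment From a Transient

Before equilibrium, the expected average opinion is a constant plus a mixture of decaying exponentials. The constant carries the influence of the bots. Extracting it early is an unstable extrapolation. On the other hand, an average over $n$ agents has very little noise, so a large amplification is affordable. The balance between these two effects determines the horizon.

### B. Earlier Work and Contribution

Stubborn agents have been used to identify networks from steady states [2], and have been detected from individual opinions [3]. We know of no previous lower bound on the horizon for the aggregate observations of [1].

Computing a consensus value from a transient is a known idea, either exactly from noiseless data [4] or through polynomial filters [5]. Logarithmic gains from extrapolation are known in the estimation of unseen species [6], [7]. From that literature we take the plan of pairing a polynomial estimator with a dual moment-matching construction; see also [8].

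On the analytic side, Borwein and Erdélyi [9] found the order of the Markov factor for polynomials with restricted coefficients. Brown and Grabovsky [10] showed that a completely monotone function known to precision $\delta$ on $[0,1]$ is determined at a fixed $x>1$ to precision $\delta^{(2/\pi)\arcsin(1/x)+o(1)}$. Our substitution $u=\operatorname{sech}\theta$ is the conformal variable behind their exponent. That exponent vanishes as $x\to\infty$, whereas we need the value at infinity under a spectral gap.

We solve this extremal problem with its sharp constant (Proposition 1). We then construct networks in which the bots have different impacts but the entire observed trajectories are statistically indistinguishable (Theorem 1). Finally, we give an estimator that uses randomly sampled times and matches this bound, with the same constant for symmetric weights and $\tau=n^{o(1)}$ (Theorem 2).

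## II. MODELING OPINIONS AND OBSERVATIONS

### A. Dynamics and Sampling

The $n$ agents are divided into regular agents $\mathcal R$ and bots $\mathcal S$. Latent opinions $x(t)$ and expressed opinions $y(t)$ obey
$$x(t+1)=(Q-\operatorname{diag}Q)\,y(t)+(\operatorname{diag}Q)\,x(t),\qquad Q=\begin{pmatrix}W&Q^{12}\\0&I\end{pmatrix},\tag{1}$$
where $Q$ is row-stochastic and $W$ has spectral radius $\operatorname{sr}(W)<1$. We use the setting of Example 1 and Assumptions 3 and 4 of [1].

**Assumption 1 (Opinions and Sampling):** The issues $\ell=1,\dots,m$ evolve independently. For each issue, $x(0)=y(0)$ is uniform on $\{\pm1\}^n$. Given the past, the $y_v(t)\in\{\pm1\}$ are independent with means $x_v(t)$.

Each time belongs to a sampling set $\mathcal T_\ell$ independently with probability $\rho$. The sets are independent of the opinions, and may be common to all issues or independent across them. The observer sees all the vectors $x_\ell(0)$ and the averages
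$$\beta_\ell(t)=\mathbf 1^\top y_\ell(t)/n,\qquad t\in\mathcal T_\ell,\ t\le T.$$

### B. The Impact of Bots and the Minimax Error

The matrix $U=(I-W)^{-1}Q^{12}$ is row-stochastic. The influence centrality of [1] is $\gamma^{\star\top}=\lim_t\mathbf 1^\top Q^t/n$, a probability vector supported on $\mathcal S$. Block multiplication gives
$$\tfrac1n\mathbf 1^\top Q^t=\gamma^{\star\top}+\tfrac1n\mathbf 1^\top W^t\,[\,I,\ -U\,].\tag{2}$$
Without further structure, $\operatorname{sr}(W)$ does not control the horizon.

**Example 1 (Delay Lines):** Take two bots, each at the head of a directed chain of $T$ agents who copy their predecessors. The remaining $n-2T-2$ agents copy the last agent of the first chain. Then $\operatorname{sr}(W)=0$.

Now exchange the two bots. Up to time $T$ both chains carry the same number of copies of their bot's opinion, and no other agent has received one. The observations are therefore unchanged, while $\gamma^\star$ moves by $2(n-2T-2)/n$ in $\ell_1$. For every $m$, any estimator has expected $\ell_1$ error at least $1-(2T+2)/n$ on one of the two networks. In particular, the error constant in [1, Th. 2] must depend on the network.

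**Assumption 2 (Reciprocal Influence):** There are at most $k$ bots, $\operatorname{sr}(W)\le1-1/\tau$, and $d_vW_{vw}=d_wW_{wv}$ for some $d\in[1,\kappa]^{\mathcal R}$.

The case $\kappa=1$ is that of symmetric $W$. If links among regular agents are undirected and each agent weights its neighbors equally, one can take $\kappa$ to be the ratio of their largest to their smallest degree.

Our object of study is the minimax error
$$\mathcal E_\kappa=\inf_{\hat\gamma}\sup_Q\mathbb E\|\hat\gamma-\gamma^\star\|_1,$$
where $Q$ ranges over the networks satisfying Assumption 2. The estimator knows the parameters but not $Q$ or $\mathcal S$.

**Assumption 3 (Scaling):** The constants $\kappa\ge1$ and $c_0>0$ are fixed, and $C_0$ is a sufficiently large absolute constant. As $n\to\infty$,
$$k\ge2,\qquad m\ge C_0k\log n,\qquad m\tau\le n^{1-c_0},\tag{3}$$
$$\rho T/\log n\to\infty,\qquad T/(\tau\log n)\to0.\tag{4}$$

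Put $N=nm/k^2$. Assumption 3 implies that $\tau\to\infty$ and
$$n^{c_0}\le N/\tau\le N\tau\le n^2.\tag{5}$$

## III. ESTIMATING THE IMPACT FROM A SHORT TRANSIENT

### A. An Extremal Problem

By (2), a linear filter $\sum_tc_t\beta(t)$ is useful if $\sum_tc_tz^t$ equals one at $z=1$ and is small on the spectrum of $W$. Its noise amplification is at most $\sum_t|c_t|$. Rescaling time leads to the following quantity.

**Definition 1 (Extrapolation Gain):** For $\omega,a>0$, let $\Lambda(\omega,a)$ be the maximum of $q(-a)$ over all functions
$$q(s)=\int_{[0,1]}e^{-su}\,d\nu(u)$$
such that $|q|\le1$ on $[0,\infty)$ and $\nu$ is a real signed measure of total variation $\|\nu\|\le e^{\pi\omega/2}$.

The maximum exists by weak-$*$ compactness, and $\Lambda\ge1$.

**Proposition 1 (Sharp Gain):** If $\omega\to\infty$ and $a/\omega\to0$, then
$$\Lambda(\omega,a)=(1+o(1))\cosh\big((2+o(1))\sqrt{a\omega}\big).$$

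### B. Filtering and Sparse Recovery

Algorithm 1 transfers an optimal measure to the sampled times by local interpolation. It then applies a combinatorial decoder like the benchmark decoder of [1]. Its purpose is to show that the lower bound is attained, and we make no claim of computational efficiency. Let $A\in\{\pm1\}^{m\times n}$ have rows $x_\ell(0)^\top$.

**Algorithm 1: Early Impact Estimation** (parameter $0<\eta<1/2$)

1. Set $D=N/\tau$ and
$$\omega=\frac{(1-\eta)\log D}{\pi},\quad a=\frac{(1-\eta)T}{\tau},\quad r=\Big\lceil\frac{\eta\log D}{16}\Big\rceil,\quad B=\big\lceil\eta^{-1}e^{48/(\eta c_0)}\big\rceil.$$
2. Let $\nu$ attain $\Lambda=\Lambda(\omega,a)$. Let $\tilde\nu$ be the image of $\Lambda^{-1}e^{au}d\nu(u)$ under $u\mapsto\eta T+(1-\eta)Tu$.
3. Partition $[\eta T,T]$ into $B$ equal windows, and each window into $4r$ equal cells. For each issue and window, select $r$ even sampling times in distinct odd-numbered cells, without looking at the opinions. If this is impossible, return $0$.
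4. For each selected time $t$, let $L_{\ell t}$ be its Lagrange basis polynomial for the nodes in its window, set to zero outside that window. Put $c_{\ell t}=\int L_{\ell t}\,d\tilde\nu$ and $Z_\ell=\sum_tc_{\ell t}\beta_\ell(t)$.
5. Return a minimizer $\hat\gamma$ of $\|A\gamma-Z\|_2$ subject to $\|\gamma\|_0\le k$ and $\|\gamma\|_1\le1+\sqrt\kappa$.

## IV. THEORETICAL LIMITS OF PERFORMANCE

All proofs are in the Appendix. Define
$$X_+=2\sqrt{\frac{T\log(N\tau)}{\pi\tau}},\qquad X_-=2\sqrt{\frac{T\log(N/\tau)}{\pi\tau}}.$$

**Theorem 1 (Lower Bound):** Under Assumptions 1–3,
$$\mathcal E_\kappa\ge\mathcal E_1\ge(1-o(1))\operatorname{sech}\big((1+o(1))X_+\big).$$
The bound holds even if all times are sampled and the observer knows $\mathcal S$ and $W$.

**Theorem 2 (Upper Bound):** Under Assumptions 1–3, Algorithm 1, with $\eta\to0$ sufficiently slowly, gives
$$\mathcal E_\kappa\le(\sqrt\kappa+o(1))\operatorname{sech}\big((1-o(1))X_-\big).$$

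**Corollary 1 (Exact Error and Horizon):** Let Assumptions 1 and 2 and condition (3) hold.

(i) If (4) holds and $\tau=n^{o(1)}$, then
$$\mathcal E_1=(1+o(1))\operatorname{sech}\left((2+o(1))\sqrt{\frac{T\log N}{\pi\tau}}\right).$$

(ii) Suppose $\rho\tau/\log^2n\to\infty$, and fix $\varepsilon\in(0,1)$. The least horizon with $\mathcal E_\kappa\le\varepsilon$ is $\Theta(\tau/\log n)$. If moreover $\kappa=1$ and $\tau=n^{o(1)}$, it equals
$$\Big(\frac\pi4+o(1)\Big)\operatorname{arcosh}^2(1/\varepsilon)\,\frac{\tau}{\log N}.\tag{6}$$

**Remark 1 (Scope of the Lower Bound):** The networks used for Theorem 1 satisfy the assumptions of [1], so the theorem limits every estimator in that model. For $k=2$ the proof uses only two coordinates of $\hat\gamma$, and hence also bounds the Euclidean error, with an extra factor $1/\sqrt2$. The bound concerns the impact of the bots. Their identities may be detectable earlier.

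## V. ASSESSMENT OF THE GAIN

The table evaluates the leading constant in (6). These are asymptotic values, not simulation results.

| Error $\varepsilon$ | 0.5 | 0.1 | 0.01 |
|---|---|---|---|
| Horizon in units of $\tau/\log N$ | 1.36 | 7.04 | 22.0 |

The guarantee of [1] reaches error $\varepsilon$ at $T=\chi^2\tau/(\rho\varepsilon^2)$. Under its hypotheses, (6) gains a factor $\log N$, replaces $\varepsilon^{-2}$ by a squared logarithm, and does not depend on $\rho$.

The difference is also visible at $T=\lfloor\tau\rfloor$. There the bound of [1] does not tend to zero, whereas Corollary 1(i) gives
$$\mathcal E_1=\exp\big(-(2/\sqrt\pi+o(1))\sqrt{\log N}\big).$$

## VI. CONCLUSION

For reciprocal networks in the range of Assumption 3, the critical horizon for assessing bots has order $\tau/\log n$. For symmetric weights and $\tau=n^{o(1)}$, we have found the whole error curve.

When $\tau$ is a power of $n$, our two bounds on the horizon differ by a constant factor. We have not treated very sparse sampling, $\rho T=O(\log n)$, or the case $m\tau\ge n^{1-o(1)}$.

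## APPENDIX

A quantity is called *negligible* if it is $O(n^{-j})$ for every $j$. Whenever we fix $\eta\in(0,1/2)$, the final statement follows by letting $\eta\to0$ sufficiently slowly.

### Proof of Proposition 1

*Step 1: a majorant.* Let $q$ be admissible, and put
$$P(\varphi)=q\big(\omega(\cos\varphi-\sec\varphi)\big),\qquad\zeta(\varphi)=\varphi+\tan\varphi.$$
Consider $Pe^{-\omega\zeta}$ on the strip $0<\operatorname{Re}\varphi<\pi/2$.

- On $\operatorname{Re}\varphi=0$, the argument of $q$ is nonnegative and $\operatorname{Re}\zeta=0$.
- On $\operatorname{Re}\varphi=\pi/2$ with $\varphi\ne\pi/2$, the argument of $q$ is imaginary, so $|P|\le e^{\pi\omega/2}$. Also $\operatorname{Re}\zeta=\pi/2$.

Thus $|Pe^{-\omega\zeta}|\le1$ on both lines. Inside the strip, $\cos\varphi$ and $\tan\varphi$ have nonnegative real parts, and
$$|\sec\varphi-\tan\varphi|=|\tan(\pi/4-\varphi/2)|\le1.$$
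Hence $|P|\le\|\nu\|e^{\omega(1+\operatorname{Re}\tan\varphi)}$, so $Pe^{-\omega\zeta}$ is bounded. The Phragmén–Lindelöf principle and the evenness of $P$ give
$$|P(\varphi)|\le e^{\omega|\operatorname{Re}\zeta(\varphi)|},\qquad|\operatorname{Re}\varphi|<\pi/2.$$

*Step 2: the upper bound.* We localize the classical Duffin–Schaeffer inequality for functions of exponential type [11, Ch. 6]. The map $\zeta$ has an odd analytic inverse near $0$. So $F(\zeta)=P(\varphi(\zeta))$ is even and analytic on a fixed neighborhood of $0$, and satisfies $|F(\zeta)|\le e^{\omega|\operatorname{Re}\zeta|}$. Moreover, $q(-a)=F(\zeta_0)$ for a real $\zeta_0=(2+o(1))\sqrt{a/\omega}$.

Integrate
$$\frac{F(\zeta)}{(\zeta^2-\zeta_0^2)\sinh\omega\zeta}$$
around a square centered at $0$ in that neighborhood. Choose its half-side $r_0$ bounded away from zero, with $\omega r_0\in\pi/2+\pi\mathbb Z$. On the contour, $|\sinh\omega\zeta|\ge e^{\omega|\operatorname{Re}\zeta|}/4$, so the integral is $O(1)$.

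The residues at $\pm\zeta_0$ sum to $F(\zeta_0)/(\zeta_0\sinh\omega\zeta_0)$. Those at the points $i\pi j/\omega$ have total modulus at most
$$\sum_{j\in\mathbb Z}\frac{\omega}{\pi^2j^2+\omega^2\zeta_0^2}=\frac{\coth\omega\zeta_0}{\zeta_0}.$$
Therefore $|q(-a)|\le(1+O(\zeta_0))\cosh\omega\zeta_0$, as required.

*Step 3: an explicit family.* Define
$$J_\omega(s)=\sqrt{\frac{\omega}{4\pi}}\,e^{\pi\omega/2}\int_{\mathbb R}e^{-s\operatorname{sech}\theta}(\operatorname{sech}\theta)^{1/2}e^{i\omega\theta}\,d\theta.$$
By symmetry in $\theta$, this is the Laplace transform of a real measure on $[0,1]$ with total variation $O(\sqrt\omega\,e^{\pi\omega/2})$. We use the beta integral [12, (5.12.7)]
$$I(x):=\int_{\mathbb R}(\operatorname{sech}\theta)^xe^{i\omega\theta}d\theta=\frac{2^{x-1}|\Gamma((x+i\omega)/2)|^2}{\Gamma(x)},\qquad x>0.$$
Expanding in $s$ gives
$$J_\omega(s)=\sum_{j\ge0}h_j\frac{(-4\omega s)^j}{(2j)!},\qquad h_j=\frac{\Gamma(j+\frac12)I(j+\frac12)e^{\pi\omega/2}}{2\pi\omega^{j-1/2}}.$$
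Stirling's formula gives $h_j\to1$ for each fixed $j$. Also $h_{j+2}=h_j\big(1+(j+\frac12)^2/\omega^2\big)$, so $\min(h_0,h_1)\le h_j\le2\,j!$ for large $\omega$. Consequently
$$J_\omega(-a)\ge(1-o(1))\cosh(2\sqrt{a\omega}),\qquad J_\omega(u/\omega)\to\cos(2\sqrt u).\tag{7}$$
The first relation is uniform in $a\ge0$, and the second is locally uniform in $u\ge0$.

*Step 4: control on the whole half-line.* Fix $\eta$ and put
$$q(s)=\frac1\eta\int_{1-\eta}^1\alpha^{-1/2}J_{\alpha\omega}(s)\,d\alpha,\qquad w(r)=\frac1\eta\int_{1-\eta}^1e^{i\alpha r}d\alpha.$$
For $s\ge0$, shift the contour defining $J_{\alpha\omega}$ to $\theta=\xi+i\pi/2$. Dominated convergence justifies this, because in the intervening strip $\operatorname{Re}\operatorname{sech}\theta\ge0$ and $|\cosh\theta|\ge|\sinh\operatorname{Re}\theta|$. Substituting $r=\omega\sinh\xi$ yields
$$q(u/\omega)=\frac1{\sqrt{4\pi}}\int_{\mathbb R}e^{iu/r}\,\frac{(ir)^{-1/2}\,w(\omega\operatorname{arsinh}(r/\omega))}{\sqrt{1+r^2/\omega^2}}\,dr.$$
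The fraction does not depend on $u$ and converges pointwise as $\omega\to\infty$. Since $\sqrt{1+y^2}\operatorname{arsinh}y\ge y$ for $y\ge0$, it is dominated by the integrable function $|r|^{-1/2}\min\{1,2/(\eta|r|)\}$. It therefore converges in $L^1$, and $q(u/\omega)$ converges uniformly on $u\ge0$.

By (7), the limit is $\eta^{-1}\int_{1-\eta}^1\alpha^{-1/2}\cos(2\sqrt{\alpha u})\,d\alpha$. Its modulus is at most $A_\eta=\eta^{-1}\int_{1-\eta}^1\alpha^{-1/2}d\alpha$. Thus
$$\sup_{s\ge0}|q(s)|\le A_\eta+o(1),\qquad q(-a)\ge(A_\eta-o(1))\cosh\big(2\sqrt{(1-\eta)a\omega}\big).$$
Normalize $q$, and replace $\omega$ by $(1-\eta)\omega$ to meet the total variation constraint. This gives $\Lambda\ge(1-o(1))\cosh(2(1-\eta)\sqrt{a\omega})$. ∎

### A Comparison Lemma

Write $H^2(P,\tilde P)=\sum_j\big(\sqrt{P(j)}-\sqrt{\tilde P(j)}\big)^2$. This quantity is subadditive over independent components, and $H$ bounds the total variation distance.

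**Lemma 1:** Let $b=\log n$. Let $Y$ and $\tilde Y$ each be a sum of $n$ independent Bernoulli variables, at least $n/b^3$ of which are fair. Let $\Delta_1$ and $\Delta_2$ be the absolute differences of their means and of their variances. For large $n$, their laws satisfy
$$H^2(P,\tilde P)\le b^{31}\left(\frac{\Delta_1^2}n+\frac{\Delta_2^2}{n^2}+\frac1n\right).$$

*Proof:* Since $H^2\le2$, we may assume $\Delta_1\le\sqrt n/b^5$ and $\Delta_2\le n/b^9$. Let $G(\zeta)=\mathbb Ee^{\zeta Y}$ and $\psi=\log G$, and define $\tilde G,\tilde\psi$ likewise. On $|\zeta|\le1/4$, both logarithms are analytic with third derivatives $O(n)$. Taylor's formula gives, for $|\zeta|\le6b^4/\sqrt n$,
$$|\tilde\psi(\zeta)-\psi(\zeta)|=O(d),\qquad d:=\frac{\Delta_1b^4}{\sqrt n}+\frac{\Delta_2b^8}n+\frac{b^{12}}{\sqrt n}=o(1).\tag{8}$$

By Hoeffding's inequality, both laws put negligible mass outside $|j-\mathbb EY|\le b\sqrt n$. Fix an integer $j$ in this range. The fair summands give $\psi''\ge n/(5b^3)$ on $[-1/4,1/4]$. Hence $\psi'(\theta)=j$ for a real $\theta$ with $|\theta|\le5b^4/\sqrt n$.

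After tilting by $e^{\theta Y}$, the variable $Y$ is a sum of independent Bernoulli variables with integer mean $j$. An integer mean of such a sum is its mode [13]. By Chebyshev's inequality, the mode has probability at least $c/\sqrt n$ for an absolute $c>0$. So
$$P(j)\ge c\,G(\theta)e^{-j\theta}/\sqrt n.$$

Fourier inversion gives
$$|\tilde P(j)-P(j)|\le\frac{e^{-j\theta}}{2\pi}\int_{-\pi}^{\pi}|\tilde G(\theta+i\varphi)-G(\theta+i\varphi)|\,d\varphi.$$
For $|\varphi|\le b^3/\sqrt n$, the integrand is $O(dG(\theta))$ by (8). For the other $\varphi$, the fair summands give
$$|G(\theta+i\varphi)|\le G(\theta)e^{-c'\varphi^2n/b^3}\le G(\theta)e^{-c'b^3}.$$
The same bound holds for $\tilde G$, and $\tilde G(\theta)\le2G(\theta)$.

It follows that $|\tilde P(j)/P(j)-1|=O(db^3)$ throughout the range. Hence $H^2=O(d^2b^6)$, which implies the claim. ∎

### Proof of Theorem 1

Fix $\eta$. Put $\lambda=1-1/\tau$ and $\delta=(N\tau)^{-1/2-\eta}$.

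*Step 1: an influence that stays hidden until time $T$.* Let $\mathcal K\subset\mathbb R^{T+1}$ be the convex hull of the vectors
$$\pm(1,\,1-z,\,\dots,\,1-z^T),\qquad0\le z\le\lambda.$$
It is compact. Let $\varepsilon_*$ be the maximum of $u_0$ over $u\in\mathcal K$ with $|u_t|\le\delta$ for $1\le t\le T$. The minimax theorem gives
$$\varepsilon_*=\inf_{c\in\mathbb R^T}E(c),\qquad E(c)=\max_{[0,\lambda]}|p_c|+\delta\|c\|_1,\qquad p_c(z)=1-\sum_{t=1}^Tc_t(1-z^t).$$

We have $p_c(1)=1$, and the coefficients of $p_c$ have $\ell_1$ norm $|p_c(0)|+\|c\|_1\le E(c)/\delta$. So $q(s)=p_c(\lambda e^{-s/T})/E(c)$ is admissible in Definition 1 with $\omega=(1+2\eta)\log(N\tau)/\pi$. For $a=-T\log\lambda\sim T/\tau$, it satisfies $q(-a)=1/E(c)$. Proposition 1 gives
$$\varepsilon_*\ge\frac1{\Lambda(\omega,a)}=(1+o(1))\operatorname{sech}\big((\sqrt{1+2\eta}+o(1))X_+\big).\tag{9}$$

By Carathéodory's theorem, there are at most $T+2$ points $z_j\in[0,\lambda]$ and nonzero weights $\mu_j$ such that
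$$\sum_j|\mu_j|\le1,\qquad\sum_j\mu_j=\varepsilon_*,\qquad\Big|\sum_j\mu_j(1-z_j^t)\Big|\le\delta\quad(1\le t\le T).\tag{10}$$

*Step 2: the networks.* Form $K=\lfloor k/2\rfloor$ groups. Group $i$ has two bots $i^+,i^-$ and $g=\lfloor n/K\rfloor-2$ regular agents. For large $n$ we have $n/k\le g\le3n/k$. Also $Kg\sim n$ and $T=o(g)$, by (3) and (4).

In each group and for each $j$, give $n_j=\lceil(1-\eta)g|\mu_j|\rceil$ agents the parameters
$$z_v=z_j,\qquad\sigma_v=(1-\eta)g\mu_j/n_j\in[-1,1].$$
At least $\eta g/2$ agents remain in each group. Call them *neutral*, and give them $z_v=\sigma_v=0$. Add all agents not yet in a group to group 1, as neutral agents.

For $\theta\in\{\pm1\}^K$, a regular agent $v$ of group $i$ has the weights
$$Q_{vv}=z_v,\qquad Q_{vi^\pm}=(1-z_v)(1\pm\theta_i\sigma_v)/2.$$
The matrix $W$ is diagonal and independent of $\theta$, and Assumption 2 holds with $\kappa=1$. Since $U_{vi^\pm}=(1\pm\theta_i\sigma_v)/2$,
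$$\gamma^\star_{i^+}-\gamma^\star_{i^-}=\theta_i\,\Delta,\qquad\Delta=(1-\eta)g\varepsilon_*/n.\tag{11}$$

*Step 3: flipping one sign is undetectable.* Reveal all times $1,\dots,T$, which can only help the observer. Compare two vectors $\theta$ that differ only in coordinate $i$.

Given the initial opinions, the latent opinions are deterministic. The counts $Y_\ell(t)=n(1+\beta_\ell(t))/2$ are therefore independent over $(\ell,t)$, and each is a sum of $n$ independent Bernoulli variables.

On an issue where $i^+$ and $i^-$ agree, the two laws coincide. On an issue where they disagree, the regular agents of group $i$ have
$$x_v(t)=z_v^tx_v(0)\pm\sigma_v(1-z_v^t),$$
with a common sign that is reversed by the flip. All other agents are unaffected. By (10), the means and variances of the count differ by
$$\Delta_1=\Big|\sum_v\sigma_v(1-z_v^t)\Big|\le\frac{3n\delta}k,\qquad\Delta_2=\Big|\sum_v\sigma_vz_v^t(1-z_v^t)x_v(0)\Big|,$$
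where the sums run over the regular agents of group $i$.

Outside an event of negligible probability, the initial opinions have two properties on every such issue.

- For all $t\le T$, $\Delta_2\le\sqrt n\log n$. This follows from Hoeffding's inequality and a union bound.
- At least $K/\log^2n$ groups have disagreeing bots. If $K\le\log^2n$, group $i$ alone suffices. Otherwise Hoeffding's inequality bounds the failure probability per issue by $e^{-K/4}$.

The neutral agents of a group with disagreeing bots express fair coins at all times $t\ge1$. Each count thus has at least $\eta Kg/(2\log^2n)\ge n/\log^3n$ fair summands.

By Lemma 1, the squared Hellinger distance between the conditional laws of all the observations is at most
$$mT(\log n)^{31}\left(\frac{9n\delta^2}{k^2}+\frac{2\log^2n}n\right)\le(\log n)^{O(1)}\big((N\tau)^{-2\eta}+n^{-c_0}\big)\to0.$$
The initial opinions have the same law in both networks. The full observation laws are therefore at total variation distance $o(1)$, uniformly in $i$ and $\theta$.

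*Step 4: summing over groups.* We use Assouad's argument [14, Ch. 2]. Put $\hat\Delta_i=\hat\gamma_{i^+}-\hat\gamma_{i^-}$. By (11),
$$\|\hat\gamma-\gamma^\star\|_1\ge\sum_i|\hat\Delta_i-\theta_i\Delta|.$$
Since $|\hat\Delta_i-\Delta|+|\hat\Delta_i+\Delta|\ge2\Delta$, Step 3 shows that each term has expectation at least $(1-o(1))\Delta$ when $\theta$ is uniform. Hence
$$\mathcal E_1\ge(1-o(1))K\Delta=(1-\eta-o(1))\varepsilon_*,$$
and (9) completes the proof. ∎

### Proof of Theorem 2

Fix $\eta$ and use the notation of Algorithm 1. Proposition 1 gives
$$\Lambda=(1+o(1))\cosh\big((1-\eta+o(1))X_-\big)=n^{o(1)}.\tag{12}$$
It therefore suffices to bound the expected error by $\sqrt\kappa/\Lambda+O(n^{-c})$ for some $c>0$, uniformly in $Q$.

*Step 1: the ideal filter.* Put $p(z)=\int|z|^t\,d\tilde\nu(t)$. For $|z|=e^{-s}$,
$$p(z)=e^{-\eta Ts}\,q\big((1-\eta)Ts-a\big)/\Lambda.$$
So $p(1)=1$, and $|p(z)|\le1/\Lambda$ for $|z|\le1-1/\tau$. Also $\|\tilde\nu\|\le e^aD^{(1-\eta)/2}$, where $e^a=D^{o(1)}$.

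*Step 2: the sampled filter.* Since $r=\Theta(\log n)$ and $\rho T/\log n\to\infty$, a cell contains no even sampling time with probability at most some $\pi_0=o(1)$. A given window fails with probability at most $(4\pi_0)^r$. After a union bound, the selection in the algorithm fails with negligible probability. Suppose that it succeeds.

In a window of length $w\le T/B$, the nodes are at least $w/(4r)$ apart. On that window,
$$\sum_t|L_{\ell t}|\le\sum_{j=1}^r\frac{(4r)^{r-1}}{(j-1)!\,(r-j)!}\le(8e)^r.$$
Since $\log(8e)/16<1/5$, for large $n$ we obtain
$$\sum_t|c_{\ell t}|\le M:=D^{1/2-\eta/4}.\tag{13}$$

For $s\ge0$, the error in interpolating $t\mapsto e^{-st}$ on a window is at most
$$\frac{(ws)^re^{-s\eta T}}{r!}\le\Big(\frac w{\eta T}\Big)^r\le(B\eta)^{-r}\le n^{-3}.$$
The nodes are even and $\|\tilde\nu\|\le n$. Hence $p_\ell(z)=\sum_tc_{\ell t}z^t$ satisfies
$$\max_{[-1,1]}|p_\ell-p|\le n^{-2}.\tag{14}$$

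*Step 3: the bias.* Conjugation by $\operatorname{diag}(d)^{1/2}$ makes $W$ symmetric. Thus, for any function $F$,
$$\|F(W)\|_2\le\sqrt\kappa\sup_{|z|\le1-1/\tau}|F(z)|,$$
with $z$ real. The vector $f^\top=\mathbf 1^\top p(W)/n$ therefore satisfies $\|f\|_2\le\sqrt{\kappa/n}/\Lambda$ and $\|f\|_1\le\sqrt\kappa/\Lambda$.

Let $\bar\gamma=\gamma^\star-(0,U^\top f)$. It is supported on $\mathcal S$, and because $U$ is row-stochastic,
$$\|\bar\gamma-\gamma^\star\|_1\le\sqrt\kappa/\Lambda.\tag{15}$$
In particular, $\bar\gamma$ is feasible for the decoder.

Let $\xi$ be $Z$ minus its conditional mean given $A$ and the sampling sets. By (2) and (14),
$$Z=A\bar\gamma+b+\xi,\qquad|b_\ell|\le|f^\top x^{\mathcal R}_\ell(0)|+O(n^{-2}).\tag{16}$$
The bound on $|b_\ell|$ has second moment $O(1/n)$.

*Step 4: the noise.* For one issue, let $e(t)=y(t)-x(t)$. It vanishes on the bots and at $t=0$, so we regard it as a vector on $\mathcal R$. Iterating (1) gives
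$$n\beta(t)=\mathbf 1^\top Q^tx(0)+\mathbf 1^\top e(t)+\sum_{h=1}^{t-1}\mathbf 1^\top W^{t-1-h}(W-\operatorname{diag}W)\,e(h).$$
The conjugation of Step 3 leaves $\operatorname{diag}W$ unchanged, so $\|W^j(W-\operatorname{diag}W)\|_2\le2\sqrt\kappa$ for all $j$. By (13),
$$\xi_\ell=\sum_{h=1}^Tu_h^\top e(h),\qquad\|u_h\|_2\le2M\sqrt{\kappa/n},$$
where the $u_h$ depend only on $Q$ and the sampling set.

Given the past, the coordinates of $e(h)$ are independent and centered, and each lies in an interval of length two. Apply Hoeffding's lemma successively in $h$. Conditionally on $A$ and the sampling sets, the $\xi_\ell$ are then independent and sub-Gaussian with variance proxy
$$\sigma^2=4\kappa M^2T/n.$$

*Step 5: decoding.* By [15, Th. 5.2], if $m\ge C_0k\log n$, then with probability at least $1-2e^{-c_1m}$ we have $\|Ah\|_2\ge\sqrt m\|h\|_2/2$ for all $2k$-sparse $h$. Here $c_1>0$ is absolute.

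Take $h=\hat\gamma-\bar\gamma$. Optimality of $\hat\gamma$ and (16) give $\|Ah\|_2^2\le2\langle Ah,b+\xi\rangle$. Hence
$$\|Ah\|_2\le2\|b\|_2+2\max_\Pi\|\Pi\xi\|_2,$$
where $\Pi$ ranges over the orthogonal projections onto spans of $2k$ columns of $A$. The unit spheres of these spans have $1/2$-nets with at most $(5n)^{2k}$ points in total. The sub-Gaussian maximal inequality thus bounds the conditional mean of the maximum by $O(\sigma\sqrt{k\log n})$.

Now use $\|h\|_1\le\sqrt{2k}\|h\|_2$. On the event that the selection succeeds and the lower bound on $\|Ah\|_2$ holds, the expected contribution of $\|h\|_1$ is
$$O\left(\sqrt{\frac kn}+\sigma k\sqrt{\frac{\log n}m}\right)=O\left(\sqrt{\frac kn}+D^{-\eta/4}\sqrt{\frac{T\log n}\tau}\right)=O(n^{-c}).$$
The loss never exceeds $2+\sqrt\kappa$, so the complementary event also contributes $O(n^{-c})$. Adding (15) and using (12) completes the proof. ∎

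### Proof of Corollary 1

If $\tau=n^{o(1)}$, then (5) gives $\log(N\tau^{\pm1})\sim\log N$, and (i) follows from Theorems 1 and 2.

For (ii), the horizon $T=\lfloor x\tau/\log N\rfloor$ satisfies (4) for each fixed $x>0$. By (5), both $X_+$ and $X_-$ are $\Theta(\sqrt x)$. Hence, for large $n$, the error exceeds $\varepsilon$ when $x$ is small and is below $\varepsilon$ when $x$ is large. If $\kappa=1$ and $\tau=n^{o(1)}$, the error tends to $\operatorname{sech}(2\sqrt{x/\pi})$. Both claims follow because $\mathcal E_\kappa$ is nonincreasing in $T$. ∎
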